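\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
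\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Training Mean-Field Neural Networks in Nonparametric Instrumental Variable Regression: Hardness and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage least squares (2SLS) with mean-field neural networks is a bilevel optimization problem over probability measures. \citet{chen2025} showed that a penalty method approaches its global optimum when the noise levels $\sigma_1,\sigma_2$ are large relative to the Lagrange multiplier $\lambda$. We determine what global optimization costs, over all algorithms, when this condition is dropped. We identify an explicit quantity $\D=\D(\sigma_1,\sigma_2,\lambda)$ such that an $\epsilon$-optimal solution can be computed in time $\D^{O(\D)}$ times a fixed polynomial in the input size and $1/\epsilon$, whereas the factor $2^{o(\D)}$ is unattainable under the randomized gap exponential time hypothesis. For the exact bilevel problem at a common noise level $\sigma$, we have $\D\asymp\sigma^{-5/4}$ when the two stages share one sample and $\D\asymp\sigma^{-3/2}$ when they use separate samples. A single regression costs only $e^{O(1/\sigma)}$. Thus the noise condition can be removed, but the single-level running time cannot be recovered.
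\end{abstract}

\section{Introduction}
Instrumental variables make it possible to estimate the effect of a treatment $A$ on an outcome $Y$ when the two are confounded. In the nonparametric version of the problem (NPIV), one observes an instrument $W$ and seeks a function $h_\circ$ such that
\begin{align*}
\E[Y-h_\circ(A)\mid W]=0 .
\end{align*}
The classical estimator is \emph{two-stage least squares} (2SLS). Stage I regresses a candidate $h(A)$ on $W$, and stage II selects the candidate whose stage I fit best predicts $Y$. With fixed features, both stages reduce to linear algebra \citep{newey2003,singh2019}. With neural networks, the estimator performs well in practice \citep{xu2021} and can be minimax optimal \citep{kim2025}. It is then defined as the global minimizer of a bilevel problem, and the statistical theory assumes that this minimizer can be found.

\citet{chen2025} addressed this assumption for two-layer networks. They lift both networks to probability measures, add entropic regularization with noise levels $\sigma_1$ and $\sigma_2$, replace stage I by a penalty with Lagrange multiplier $\lambda$, and run mean-field Langevin dynamics (MFLD) on both levels. For neurons bounded by one, the convergence theorem for their algorithm \texttt{F$^2$BMLD} assumes $\sigma_1\sigma_2\geq4\lambda/\mathfrak c$, where $\mathfrak c$ sets an error floor. To reach accuracy $\delta$ they take $\mathfrak c=\delta$ (their Theorem 5.12 and Remark 5.14). Their generalization bound, on the other hand, is small only if $\sigma_1,\sigma_2$ are small and $\lambda\sigma_1$ is large.

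A single regression has no such restriction. At every noise level $\sigma$, MFLD reaches every accuracy in time $e^{O(1/\sigma)}$ times a polynomial \citep{nitanda2022,chizat2022,suzuki2023}. One may hope that a better analysis, or a better algorithm, achieves the same for two stages.

In this paper, we determine how much of this hope can be realized. For $\sigma_1,\sigma_2\in(0,1]$ and $\lambda\in[1,\infty]$, where $\lambda=\infty$ stands for the exact bilevel problem, the answer is governed by
\begin{align}\label{eq:D}
\D:=\frac1{\sigma_1}+\frac B{\sigma_2}+\sqrt{\frac{\Gamma}{\sigma_1\sigma_2}} .
\end{align}
The numbers $\Gamma$ and $B$ depend on whether the two stages use the same instruments:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|c}
design & $\Gamma$ & $B$ & order of $\D$ when $\sigma_1=\sigma_2=\sigma$\\ \hline
shared sample & $\min\{\lambda,\sigma_1^{-1/2}\}$ & $1$ & $\min\{\sqrt\lambda/\sigma,\ \sigma^{-5/4}\}$\\
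split samples & $\min\{\lambda,\sigma_1^{-1}\}$ & $\sqrt\Gamma$ & $\min\{\sqrt\lambda/\sigma,\ \sigma^{-3/2}\}$
\end{tabular}
\end{center}
The convergence analysis of \citet{chen2025} is written for the first design, and their generalization analysis for the second. We make three contributions.
\begin{enumerate}[itemsep=4pt,leftmargin=*]
\item We prove that, under the randomized gap exponential time hypothesis (Gap-ETH), no algorithm solves the problem in time $2^{o(\D)}$ times a polynomial, even to the coarse accuracy $c\,\Gamma\sigma_1$. Under the ordinary randomized ETH, the bound holds up to a polylogarithmic factor in the exponent. In particular, two stages are strictly harder than one.
\item We give a randomized algorithm that computes an $\epsilon$-optimal solution in time $\D^{O(\D)}$ times a fixed polynomial in the input size and $1/\epsilon$. It needs only bounded neurons and outcomes. It imposes no relation between $\sigma_1,\sigma_2$ and $\lambda$, has no error floor, and covers $\lambda=\infty$. The exponents of the two bounds agree up to a factor $\log\D$ in all parameter regimes.
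\item These bounds quantify the computational role of the penalty and of sample splitting. At equal noise levels the exponent grows like $\sqrt\lambda$, and it saturates at $\lambda=\sigma^{-1/2}$ for a shared sample and at $\lambda=\sigma^{-1}$ for split samples. Beyond these values the penalized problem has the same exponent as the exact one.
\end{enumerate}

\paragraph{Structure of the paper:}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:dimension} shows that $\D$ is the effective dimension of its optimality conditions. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:upper} presents the algorithm. Section~\ref{sec:conclusion} lists open questions. All proofs are collected in Sections~\ref{sec:proofs} and~\ref{sec:aux}.

\subsection{Related work}
\textbf{NPIV and 2SLS:}
The closest work is \citet{chen2025}, whose objective we adopt unchanged. Functional implicit differentiation gives convergence to stationary points \citep{petrulionyte2024}, recently with finite-sample guarantees for networks in the tangent kernel regime \citep{elkhoury2026}. \citet{zhu2024} prove mean-field convergence for a minimax formulation of NPIV, which is a different objective. We know of no earlier algorithm that globally minimizes the mean-field 2SLS objective in polynomial time at every fixed noise level, and of no earlier running time lower bound for it.

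\vspace{1em}\noindent
\textbf{Non-convex mean field problems:}
Guarantees for mean-field dynamics beyond convexity require strong regularization or a condition on the free energy that excludes metastability \citep{monmarche2024,lascu2025,bauerschmidt2025,monmarche2026}. For Ising models, it is known that low temperature can be handled by exploiting low complexity or low rank \citep{eldan2018,koehler2022}, and \citet{jain2019} give free energy approximations that are tight under Gap-ETH. Our results are in the same spirit. Our objective, however, has no fixed interaction matrix, and its directions of non-convexity move with the current point.

\vspace{1em}\noindent
\textbf{Bilevel optimization:}
The penalty formulation follows \citet{shen2023} and \citet{kwon2023}. Bilevel linear programming is NP-hard \citep{hansen1992}, as is training a small network \citep{blum1992}. These results do not give the dependence on the noise level, which is the issue here: lifting removes the non-convexity of a single network, and at fixed noise our problem turns out to be solvable in polynomial time.

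\vspace{1em}\noindent
\textbf{Borrowed techniques:}
Lemma~\ref{lem:guess} combines the Gaussian shift from Talagrand's proof of the dual Sudakov inequality \citep[Section 3.3]{ledoux1991} with Maurey's sampling argument \citep{pisier1981}. Composing two such estimates is familiar from entropy numbers of linear operators \citep{carl1985}. The local phase of the algorithm is a Lyapunov--Schmidt reduction followed by the decision procedure of \citet{renegar1992}. The duality in Proposition~\ref{prop:opt} is standard for MFLD \citep{nitanda2022}.

\subsection{Notations}
We write $\beta_i=1/\sigma_i$, and $\D_0=\sqrt{\Gamma\beta_1\beta_2}$ for the last term of Eq.~\eqref{eq:D}. In both designs, $1\le B\le\Gamma\le\min\{\lambda,\beta_1\}$ and $\D\geq3$. The integral of $f$ against a measure $Q$ is $Qf$. The total variation norm is $\|\cdot\|_1$, so Pinsker's inequality reads $\kl(Q,P)\geq\frac12\|Q-P\|_1^2$. The sum of the singular values of a linear map is $\|\cdot\|_{\tr}$. Gaussian measures on a Euclidean space are defined through its inner product. On a complexified space, inner products are extended bilinearly and norms are Hermitian. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except that in the lower bound they may depend on the two constants of the satisfiability problem.

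\section{Mean Field Two-stage Least Squares}\label{sec:setting}
Stage I uses data $(\ba_i,\bw_i)_{i\le m}$ and stage II uses data $(\bw'_j,\by_j)_{j\le n}$. In the \emph{shared design}, $m=n$ and $\bw'_i=\bw_i$. In the \emph{split design}, no relation is imposed. Equip $H_1=\R^m$ and $H_2=\R^n$ with the empirical $L^2$ inner products, and let $H=H_1\oplus H_2$. Given neurons $\Psi_\ba(x)$ and $\Psi_\bw(z)$ with parameters $x\in\R^{d_x}$ and $z\in\R^{d_z}$, put
\begin{align*}
\Phi(x)=(\Psi_{\ba_i}(x))_i\in H_1,\qquad \Psi_1(z)=(\Psi_{\bw_i}(z))_i\in H_1,\qquad \Psi_2(z)=(\Psi_{\bw'_j}(z))_j\in H_2 ,
\end{align*}
together with $\Psi=(\Psi_1,\Psi_2)$ and $y=(\by_j)_j$. The shared design has $\Psi_1=\Psi_2$.

\begin{ass}[Bounded outcomes and neurons]\label{ass:bounded}
All outcomes and all values of both neurons lie in $[-1,1]$.
\end{ass}
\begin{ass}[Smooth neurons]\label{ass:smooth}
The gradients and Hessians of both neurons with respect to their parameters have norm at most one.
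\end{ass}
Our algorithm uses only Assumption~\ref{ass:bounded}. Our hard instances satisfy both assumptions and have all outcomes equal to one. They therefore satisfy Assumptions 1 and 2 of \citet{chen2025}, which are the hypotheses on data and neurons in their convergence theorem.

Weight decay of strength $\zeta_i$ plus negative entropy of strength $\sigma_i$ equals, up to a constant, $\sigma_i$ times the KL divergence from a Gaussian reference measure. These measures are $\nu_z=\calN(0,\sigma_1\zeta_1^{-1}\Id)$ and $\nu_x=\calN(0,\sigma_2\zeta_2^{-1}\Id)$. For $u\in H_1$ and a probability measure $Q$ on $\R^{d_z}$, let
\begin{align*}
\scrF_1(u,Q)=\tfrac12\|Q\Psi_1-u\|^2+\sigma_1\kl(Q,\nu_z),\qquad U_2(Q)=\tfrac12\|Q\Psi_2-y\|^2 ,
\end{align*}
and let $P=P(u)$ minimize $\scrF_1(u,\cdot)$. The exact and the penalized stage II losses are
\begin{align}\label{eq:L}
L_\infty(u)=U_2(P),\qquad L_\lambda(u)=\min_Q\Big\{U_2(Q)+\lambda\big(\scrF_1(u,Q)-\scrF_1(u,P)\big)\Big\}.
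\end{align}
The training problem is
\begin{align}\label{eq:problem}
\OPT=\min_\mu\scrL_\lambda(\mu),\qquad \scrL_\lambda(\mu)=L_\lambda(\mu\Phi)+\sigma_2\kl(\mu,\nu_x). \tag{MF-2SLS}
\end{align}
This is problem (Bi-MFLD) of \citet{chen2025} if $\lambda=\infty$, and their problem ($\lambda$-penalty) otherwise.

Solutions will be exponential tilts of the reference measures. For $\vartheta\in H_1$ and $\theta\in H$, define
\begin{align*}
\Lambda_x(\vartheta)=\log\nu_xe^{\ip\vartheta\Phi},\quad \mu_\vartheta=e^{\ip\vartheta\Phi-\Lambda_x(\vartheta)}\nu_x,\qquad
\Lambda_z(\theta)=\log\nu_ze^{\ip\theta\Psi},\quad Q_\theta=e^{\ip\theta\Psi-\Lambda_z(\theta)}\nu_z .
\end{align*}
The gradients of $\Lambda_x$ and $\Lambda_z$ are $\mu_\vartheta\Phi$ and $Q_\theta\Psi$. Their Hessians are covariance operators, with traces at most $1$ and $2$.

\begin{defi}[Solving an instance]\label{defi:solve}
An instance consists of the data, the parameters, and programs that evaluate the two neurons in polynomial time. Its size $\mathsf s$ is its description length plus $m+n+d_x+d_z$. An algorithm \emph{solves} it to accuracy $\epsilon$ if, with probability at least $0.9$, it returns a vector $\vartheta$ with $\scrL_\lambda(\mu_\vartheta)\le\OPT+\epsilon$ and a number within $\epsilon$ of $\OPT$.
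\end{defi}

\begin{rem}[Normalization]
We take $\sigma_1,\sigma_2\le1\le\lambda$ throughout. This does not restrict the algorithm. Dividing the neurons and outcomes by $R$, and $\sigma_i,\zeta_i$ by $R^2$, divides the objective by $R^2$. If $\lambda<1$, multiplying $\Phi,\Psi_1$ by $\sqrt\lambda$ and $\sigma_1,\zeta_1$ by $\lambda$ gives an equivalent split problem with multiplier one.
\end{rem}

\section{Effective Dimension of the Bilevel Problem}\label{sec:dimension}
In this section, we rewrite the optimality conditions of \eqref{eq:problem} as one fixed point equation and show that its linearization has trace norm $O(\D)$. We suppose that Assumption~\ref{ass:bounded} holds and that $\lambda<\infty$. The reference measures may be arbitrary probability measures.

\begin{prop}[Optimality conditions]\label{prop:opt}
Let $u\in H_1$ and $\tau\in[0,1]$.
\begin{enumerate}[leftmargin=*]
\item The unique minimizer of $\scrF_1(u,\cdot)+\tau U_2$ is $Q_\theta$, where $\theta$ is the unique solution of
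\begin{align}\label{eq:inner}
\theta=\beta_1\big(u-Q_\theta\Psi_1,\ \tau(y-Q_\theta\Psi_2)\big).
\end{align}
It equals $P$ for $\tau=0$. We denote it by $\tilde P$ for $\tau=1/\lambda$.
\item We have $\nabla L_\lambda(u)=\lambda(P-\tilde P)\Psi_1$ and $0\le L_\infty(u)-L_\lambda(u)\le2\beta_1/\lambda$.
\item The functional $\scrL_\lambda$ has a minimizer. Every minimizer $\mu^*$ equals $\mu_{\vartheta^*}$ with $\vartheta^*=-\beta_2\nabla L_\lambda(\mu^*\Phi)$.
\end{enumerate}
\end{prop}
These facts are essentially known; compare Section 4 of \citet{chen2025}. The gradient formula suggests that the outer problem becomes rougher in proportion to $\lambda$. The next proposition shows that this growth stops, and that it stops earlier in the shared design.

\begin{prop}[Sensitivity of stage I]\label{prop:sens}
For every $u$, the signed measure $\fm=\lambda(P-\tilde P)$ satisfies $\|\fm\|_1\le2\Gamma$. Moreover, $\|\nabla L_\lambda(u)\|\le2B$.
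\end{prop}

Let $\kappa=\Gamma\beta_1/\D$, so that $\kappa\le\Gamma$ and $\beta_2\kappa\le\D$. For $\omega=(\omega_1,\omega_2,\omega_3)$ in $E=H_1\oplus H_2\oplus H_1$, define the linear maps
\begin{align}\label{eq:linear}
\vartheta(\omega)=-\beta_2\kappa\omega_3,\quad \theta(\omega)=\beta_1(\omega_1,0),\quad b(\omega)=\beta_1(-\kappa\omega_3,\omega_2),\quad \tilde\theta(\omega)=\theta(\omega)-\frac{b(\omega)}\lambda .
\end{align}
Their operator norms are at most $\D$, $\beta_1$, $\beta_1\Gamma$ and $2\beta_1$, respectively. Define $\calT:E\to E$ by
\begin{align}\label{eq:T}
\calT(\omega)=\Big(\mu_{\vartheta(\omega)}\Phi-Q_{\theta(\omega)}\Psi_1,\quad Q_{\tilde\theta(\omega)}\Psi_2-y,\quad \frac\lambda\kappa\big(Q_{\theta(\omega)}-Q_{\tilde\theta(\omega)}\big)\Psi_1\Big).
\end{align}
Fix a global minimizer $\mu^*$, and evaluate $P,\tilde P,\fm$ at $u=\mu^*\Phi$. We collect the residuals of the two stages and the rescaled gradient in
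\begin{align*}
\omega^*=\big(u-P\Psi_1,\ \tilde P\Psi_2-y,\ \kappa^{-1}\fm\Psi_1\big).
\end{align*}

\begin{prop}[Effective dimension]\label{prop:trace}
We have $\mu_{\vartheta(\omega^*)}=\mu^*$, $Q_{\theta(\omega^*)}=P$ and $Q_{\tilde\theta(\omega^*)}=\tilde P$. Consequently $\calT(\omega^*)=\omega^*$. Moreover, $\|\omega^*\|\le4\D$, and the Jacobian satisfies $\|\calT'(\omega^*)\|_{\tr}\le21\D$.
\end{prop}
The three propositions are proved in Section~\ref{sec:proof_dimension}. By the last one, the linearized map contracts in all but $O(\D)$ directions, whatever the sample sizes and parameter dimensions. The next two sections show that a search over this many directions is both necessary and sufficient.

\section{Hardness of Mean Field 2SLS}\label{sec:lower}
In this section, we reduce satisfiability with $\Omega(\D)$ variables to \eqref{eq:problem}. An input of Gap-3SAT$(\gamma,\Delta)$ is a formula on $N$ variables. Each clause has at most three literals, on distinct variables, and each variable occurs in at least one and at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from \emph{$\gamma$-unsatisfiable} ones, for which every assignment violates at least a fraction $\gamma$ of the clauses.

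The randomized Gap-ETH \citep{dinur2016,manurangsi2017} asserts that, for some constants $\gamma,\Delta$, no bounded-error randomized algorithm performs this task in time $2^{o(N)}$. The restriction to bounded occurrence loses no generality \citep{papadimitriou1991}. The randomized ETH makes the same assertion for ordinary 3SAT. By sparsification \citep{impagliazzo2001} and the quasi-linear PCP theorem \citep{dinur2007}, it excludes time $2^{N/\log^CN}$ for Gap-3SAT$(\gamma,\Delta)$, for suitable constants $\gamma,\Delta,C$.

\begin{theorem}[Reduction]\label{thm:reduction}
Fix $\gamma,\Delta$ and either design. There are constants $c,C>0$ and a randomized procedure with the following property. Its input is a triple $(\sigma_1,\sigma_2,\lambda)\in(0,1]^2\times[1,\infty]$ and a Gap-3SAT$(\gamma,\Delta)$ formula with at most $c\D$ variables. In time polynomial in $\D$ and the input length, it outputs a number $\ell$ and an instance with these parameters, which satisfies Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} and has $\zeta_1,\zeta_2\in[\D^{-C},1]$, such that:
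\begin{enumerate}[leftmargin=*]
\item if the formula is satisfiable, then $\OPT\le\ell-2c\,\Gamma\sigma_1$ with probability at least $0.99$;
\item if the formula is $\gamma$-unsatisfiable, then $\OPT\geq\ell+2c\,\Gamma\sigma_1$.
\end{enumerate}
\end{theorem}
Section~\ref{sec:proof_lower} contains the proof. The terms $\beta_1$ and $B\beta_2$ of $\D$ come from hiding a rare useful neuron in one of the two networks. The term $\D_0$ comes from the interaction of the stages. Stage I amplifies its input by $\beta_1$. Writing $N$ bits into the treatment network at amplitude $\sigma_1$ therefore reweights the instrument neurons by constant factors, which is enough to evaluate a formula. The entropic cost of writing these bits is of order $\sigma_2N^2\sigma_1^2$, and a satisfying assignment lowers the loss by an amount of order $\Gamma\sigma_1$. The two balance at $N\asymp\D_0$.

\begin{cor}[Lower bound]\label{cor:lower}
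Fix either design. Let $(\sigma_1,\sigma_2,\lambda)$ range over any sequence whose $k$-th member is computable in time $\poly(k)$ and has $\D\asymp k$. Under the randomized Gap-ETH, no algorithm solves all instances with these parameters to accuracy $c\,\Gamma\sigma_1$ in time $2^{o(\D)}\poly(\mathsf s)$. Under the randomized ETH, none does so in time $2^{\D/\log^C\D}\poly(\mathsf s)$.
\end{cor}
\begin{proof}
Given a formula on $N$ variables, choose a member of the sequence with $N\le c\D=O(N)$. Apply Theorem~\ref{thm:reduction}, solve the resulting instance, and compare the returned number with $\ell$.
\end{proof}

\begin{rem}[Log-Sobolev constants do not control the complexity]
In the shared design, the first variations of the two inner losses and of the outer loss, divided by their noise levels, have oscillation $O(\beta_1)$ and $O(\beta_2)$. For the outer loss this is Proposition~\ref{prop:sens}. By \citet{holley1987}, all the associated Gibbs measures on our instances have log-Sobolev constants at least $e^{-O(\beta_1+\beta_2)}$. If $\sigma_1=\sigma_2\to0$ and $\lambda\to\infty$, however slowly, then $\beta_1+\beta_2=o(\D)$. So Gap-ETH rules out, for every algorithm, a running time of the kind known for convex MFLD, namely a polynomial in the size, the inverse accuracy and the inverses of these constants.
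\end{rem}

\begin{rem}[The hard instances]
When $\D_0$ dominates, the treatment neuron is $\tanh(\ba^\top x)$ and the instrument neuron has one scalar parameter. Both inner problems, and hence $L_\lambda$, can then be computed in polynomial time by quadrature. The proof shows that $L_\lambda(\mu\Phi)$ alone separates the two cases when $\mu$ is nearly optimal. Hence producing the fitted values of a nearly optimal network is as hard as estimating $\OPT$. In the split design with $\lambda\sigma_1\geq1$, which is the range required by Theorem 6.1 of \citet{chen2025}, the hardness holds at constant accuracy.
\end{rem}

\section{Global Optimization at Every Noise Level}\label{sec:upper}
In this section, we match Corollary~\ref{cor:lower}. The algorithm first locates $\omega^*$ by a sequence of random guesses and then solves a problem in $O(\D)$ variables. In Sections~\ref{sec:global} and~\ref{sec:local}, Assumption~\ref{ass:bounded} holds, $\lambda<\infty$, and each reference measure has at most $N_0$ atoms. Lemma~\ref{lem:discrete} will reduce the general case to this one.

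\subsection{The global phase}\label{sec:global}
\begin{defi}[Regular family]
Let $\calZ$ be a finite set, and let $\alpha$ range over a Euclidean space. A family of distributions $\pi_\alpha(z)\propto e^{g_z(\alpha)}$ on $\calZ$ is \emph{$K$-regular} if, for every $z$, there are vectors $\ell_z,\ell'_z$ of norm at most $K$ such that
\[
|g_z(\alpha)-g_z(\alpha')|\le|\ip{\ell_z}{\alpha-\alpha'}|+|\ip{\ell'_z}{\alpha-\alpha'}|\qquad\text{for all }\alpha,\alpha'.
\]
\end{defi}
If $\alpha$ is known up to an error $r$, a plug-in estimate of a mean under $\pi_\alpha$ may have error of order $Kr$. A random guess improves on this by a factor $D$ with probability $e^{-O(D)}$, in any dimension.

\begin{lem}[Guessing a Gibbs mean]\label{lem:guess}
Let $(\pi_\alpha)$ be $K$-regular, let $X$ map $\calZ$ into a Euclidean unit ball, let $D\geq1$, and suppose $\|\hat\alpha-\alpha\|\le r$. If $Kr\geq D$, set $\hat X=0$. Otherwise draw $\alpha'\sim\calN(\hat\alpha,r^2D^{-1}\Id)$, and let $\hat X$ be the average of $X$ over $k=\lceil D^2/(Kr)^2\rceil$ independent samples from $\pi_{\alpha'}$. Then
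\[
\|\hat X-\pi_\alpha X\|\le 2Kr/D\qquad\text{with probability at least }e^{-13D}.
\]
\end{lem}
We apply the lemma to the three components of $\calT(\omega^*)=\omega^*$. The third needs care, since guessing $P\Psi_1$ and $\tilde P\Psi_1$ separately would lose a factor $\lambda$. We instead represent $\fm$ through a single regular family of total mass $O(\Gamma)$.

\begin{prop}[Halving the distance to the optimum]\label{prop:halve}
There is a randomized procedure \textsc{Halve}$(\hat\omega,r)$ with running time $\poly(\mathsf s,N_0,\D,1/r)$ such that, if $\|\hat\omega-\omega^*\|\le r$, its output is within $r/2$ of $\omega^*$ with probability at least $e^{-C\D}\min\{1,r\}^2$.
\end{prop}
Both results are proved in Section~\ref{sec:proof_global}.

\subsection{The local phase}\label{sec:local}
Halving all the way down to accuracy $\epsilon$ would put $\D$ in the exponent of $1/\epsilon$. We avoid this by stopping at a radius that does not depend on $\epsilon$ or $\lambda$, and then using analyticity.

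\begin{prop}[Local solution]\label{prop:local}
There are a constant $C_0$ and a deterministic procedure \textsc{Local}$(\hat\omega,\epsilon)$ with running time $\D^{O(\D)}\poly(\mathsf s,N_0,\lambda/\epsilon)$ such that, if $\|\hat\omega-\omega^*\|\le\D^{-C_0}$, it returns $\vartheta$ with $\|\vartheta\|\le3B\beta_2$ and $\scrL_\lambda(\mu_\vartheta)\le\OPT+\epsilon$.
\end{prop}
The proof, in Section~\ref{sec:proof_local}, does not require the minimizer to be unique or non-degenerate.

\subsection{The complete algorithm}
\begin{algorithm}[ht]
\caption{Global minimization of \eqref{eq:problem}}\label{alg:main}
\begin{algorithmic}[1]
\State Replace $\lambda$ by $\min\{\lambda,16\beta_1/\epsilon\}$.
\State Replace $\nu_x,\nu_z$ by empirical measures of $N_0=e^{O(\D)}\poly(\mathsf s,1/\epsilon)$ samples.
\For{$\D^{C\D}$ independent trials}
\State $\hat\omega\gets0$, \ $r\gets4\D$.
\While{$r>\D^{-C_0}$}
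\State $\hat\omega\gets\textsc{Halve}(\hat\omega,r)$, \ $r\gets r/2$.
\EndWhile
\State $\vartheta\gets\textsc{Local}(\hat\omega,\epsilon/4)$. Discard the trial if this fails, overruns, or gives $\|\vartheta\|>3B\beta_2$.
\EndFor
\State \textbf{Return} the retained $\vartheta$ with the smallest objective, and that objective.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass:bounded} holds. For either design, all $\sigma_1,\sigma_2\in(0,1]$, $\lambda\in[1,\infty]$, $\zeta_1,\zeta_2>0$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} solves \eqref{eq:problem} to accuracy $\epsilon$ in time
\[
\D^{O(\D)}\,(\mathsf s/\epsilon)^{O(1)} ,
\]
where the implied constants are universal.
\end{theorem}
We prove the theorem in Section~\ref{sec:proof_upper}.

\begin{rem}[Finite networks]
A neuron can be drawn from $\mu_\vartheta$ by rejection sampling from $\nu_x$, with $e^{O(\D)}$ expected proposals. The average of $N_x$ such neurons approximates the mean-field network at every input with mean squared error at most $1/N_x$.
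\end{rem}

\section{Conclusion}\label{sec:conclusion}
Under the randomized Gap-ETH, the worst-case cost of globally training mean-field 2SLS lies between $2^{\Omega(\D)}$ and $\D^{O(\D)}$, up to polynomial factors. A lower bound on the noise is therefore not needed for polynomial-time training. On the other hand, coupling the two stages raises the power of $1/\sigma$ in the exponent from $1$ to $5/4$, or to $3/2$ with split samples.

Several questions remain.
(i) The factor $\log\D$ between the two exponents is open.
(ii) The instrument neuron in our reduction is built from the formula, as the assumptions allow. We do not know whether the same exponents hold when both networks use a fixed activation.
(iii) Our lower bound concerns optimization on worst-case data, and the main hard instances are misspecified. It does not show that estimation is hard in a well-specified model.
(iv) Algorithm~\ref{alg:main} settles the complexity but is not meant for practice. It would be useful to attain its exponent with a gradient method.

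\section{Proofs}\label{sec:proofs}
\subsection{Proofs in Section~\ref{sec:dimension}}\label{sec:proof_dimension}
\begin{proof}[Proof of Proposition~\ref{prop:opt}]
For $p=(p_1,p_2)\in H$, put $\theta_p=\beta_1(p_1,\sqrt\tau p_2)$ and
\begin{align*}
\calE_\tau(u,p)=\ip{p_1}u+\sqrt\tau\ip{p_2}y-\tfrac12\|p\|^2-\sigma_1\Lambda_z(\theta_p).
\end{align*}
As a function of $p$, this is $1$-strongly concave and $(1+2\beta_1)$-smooth. Expanding the square and using $\kl(Q,Q_\theta)=\kl(Q,\nu_z)-\ip\theta{Q\Psi}+\Lambda_z(\theta)$ gives
\begin{align*}
\scrF_1(u,Q)+\tau U_2(Q)-\calE_\tau(u,p)=\tfrac12\big\|\big(u-Q\Psi_1,\sqrt\tau(y-Q\Psi_2)\big)-p\big\|^2+\sigma_1\kl(Q,Q_{\theta_p}).
\end{align*}
The right side vanishes exactly when $Q=Q_{\theta_p}$ and $\nabla_p\calE_\tau(u,p)=0$. There is exactly one such $p$, and every solution of Eq.~\eqref{eq:inner} arises from it. This proves the first claim, together with
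\begin{align}
V_\tau(u):=\min_Q\{\scrF_1(u,Q)+\tau U_2(Q)\}&=\max_p\calE_\tau(u,p),\label{eq:dual}\\
\scrF_1(u,Q)-\scrF_1(u,P)\geq\sigma_1\kl(Q,P)&\geq\tfrac{\sigma_1}2\|Q-P\|_1^2 .\label{eq:growth}
\end{align}
The maximizer in Eq.~\eqref{eq:dual} depends smoothly on $u$, and its norm is less than $3$ if $\|u\|\le1$. Thus $\nabla V_\tau(u)=p_1$. Since $L_\lambda=\lambda(V_{1/\lambda}-V_0)$, the gradient formula follows.

Taking $Q=P$ in Eq.~\eqref{eq:L} gives $L_\lambda\le L_\infty$. By convexity, $U_2(Q)\geq U_2(P)-2\|Q-P\|_1$. With Eq.~\eqref{eq:growth}, we get $L_\lambda-L_\infty\geq\min_s(-2s+\lambda\sigma_1s^2/2)=-2\beta_1/\lambda$.

Sublevel sets of $\kl(\cdot,\nu_x)$ are weakly compact in $L^1(\nu_x)$, and $\mu\mapsto L_\lambda(\mu\Phi)$ is bounded and weakly continuous. So a minimizer $\mu^*$ exists. Compare it with $(1-s)\mu^*+s\mu$, use the convexity of $\kl$, and let $s\downarrow0$. This shows that $\mu^*$ minimizes $\mu\mapsto\ip{\nabla L_\lambda(\mu^*\Phi)}{\mu\Phi}+\sigma_2\kl(\mu,\nu_x)$, whose only minimizer is $\mu_{\vartheta^*}$.
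\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
Write $(v_1,v_2)=\fm\Psi$, so that $v_1=\nabla L_\lambda(u)$. Let $\theta,\tilde\theta$ be the solutions of Eq.~\eqref{eq:inner} for $P,\tilde P$. Subtracting the two equations gives
\begin{align}\label{eq:difference}
\lambda(\theta-\tilde\theta)=\beta_1\big(-v_1,\ \tilde P\Psi_2-y\big).
\end{align}
By Pinsker's inequality,
\begin{align*}
\|\fm\|_1^2\le\lambda^2\big(\kl(P,\tilde P)+\kl(\tilde P,P)\big)=\ip{\lambda(\theta-\tilde\theta)}{\fm\Psi}\le\beta_1\big(2\|v_2\|-\|v_1\|^2\big).
\end{align*}
We also have $\|\fm\|_1\le2\lambda$. In the shared design $v_1=v_2$, so the display gives $\|v_1\|\le2$ and $\|\fm\|_1^2\le\beta_1$. In the split design we use $\|v_2\|\le\|\fm\|_1$. The display then gives $\|\fm\|_1\le2\beta_1$ and $\|v_1\|^2\le2\|\fm\|_1\le4\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
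The three identities follow from Proposition~\ref{prop:opt} and Eq.~\eqref{eq:difference}. Also, $\|\omega^*\|\le4+2B/\kappa\le4+2\D\le4\D$.

Let $\Sigma,\tilde\Sigma$ be the covariances of $\Psi$ under $P,\tilde P$. By the operator norms listed after Eq.~\eqref{eq:linear}, the Jacobians of the first two components of $\calT$ have trace norms at most $\D+2\beta_1$ and $4\beta_1$. The Jacobian of the third is the $H_1$ part of
\[
\omega\mapsto\kappa^{-1}\big[\lambda(\Sigma-\tilde\Sigma)\theta(\omega)+\tilde\Sigma\, b(\omega)\big].
\]
We have $\lambda(\Sigma-\tilde\Sigma)=\fm(\Psi\otimes\Psi)-\fm\Psi\otimes P\Psi-\tilde P\Psi\otimes\fm\Psi$. Since $\|\Psi\|^2\le2$, this operator has trace norm at most $6\|\fm\|_1\le12\Gamma$. So the third Jacobian has trace norm at most $14\Gamma\beta_1/\kappa=14\D$. The sum of the three bounds is at most $21\D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:proof_lower}
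We give one construction for each term of $\D$. The first applies when $\D_0\geq C_*(\beta_1+B\beta_2)$, for a constant $C_*\geq1$ chosen below. Otherwise $\max\{\beta_1,B\beta_2\}\geq\D/(2+2C_*)$, and we use the construction for the larger of these two terms. Those two constructions have a constant gap, which suffices because $\Gamma\sigma_1\le1$. By taking $c$ small, we may assume that $\D$ exceeds any given constant.

We describe the neurons for standard Gaussian reference measures. Their first two derivatives will be bounded by some $\mathsf L=\poly(\D)$. Dividing the parameter inside each neuron by $\mathsf L$ and setting $\zeta_i=\sigma_i/\mathsf L^2$ then gives Assumption~\ref{ass:smooth} without changing $\OPT$. We fix a $C^2$ piecewise polynomial function $\varsigma:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsubsection{The interaction term}
Suppose $\D_0\geq C_*(\beta_1+B\beta_2)$. We will choose a small constant $\delta$, then a small constant $c_*$, and finally $C_*\geq2/c_*$. Taking disjoint copies of the formula preserves both cases of the gap problem, so we may assume $c_*\D_0/2\le N\le c_*\D_0$. Since $\D_0^2=\Gamma\beta_1\beta_2\le\Gamma\beta_1\D_0/B$ and $\Gamma/B\le\sqrt{\beta_1}$ in both designs,
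\begin{align}\label{eq:Nrange}
\beta_1\le\tfrac12c_*C_*\beta_1\le N\le\beta_1^{3/2}.
\end{align}
Set $t=\delta\,\Gamma\sigma_1\le\delta$. Let $\iota=1$ in the shared design and $\iota=0$ in the split design. The definition of $\Gamma$ gives
\begin{align}\label{eq:t}
t\le\delta\lambda\sigma_1,\qquad \iota\beta_1t^2\le\delta^2 .
\end{align}

\paragraph{Step 1: a polynomial.}
We encode false as $1$ and true as $2$. For $\xi\in(0,\infty)^N$, associate the factor $2-\xi_i$ with a positive literal on variable $i$, and the factor $\xi_i-1$ with a negative one. For each clause $S$, let
\begin{align*}
\mathsf p_S(\xi)=\Big(\prod_{\text{literals of }S}\text{factor}\Big)^2+\sum_{i\in S}\big((\xi_i-1)(\xi_i-2)\big)^4 ,\qquad \mathsf p=\sum_S\mathsf p_S .
\end{align*}
Expand each $\mathsf p_S$ into monomials, without merging terms from different clauses, and write
\begin{align*}
\mathsf p(\xi)=-\sum_{j=1}^J\chi^{(j)}c_j\,\xi^{\alpha^{(j)}},\qquad \bar{\mathsf p}(\xi):=\sum_{j=1}^Jc_j\,\xi^{\alpha^{(j)}} .
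\end{align*}
Here $\chi^{(j)}\in\{\pm1\}$, the $c_j$ are integers in $[1,C]$, and the exponent vectors satisfy $\|\alpha^{(j)}\|_1\le8$. Each variable occurs in at most $C$ terms, and $\mathsf C:=\sum_jc_j\asymp N$.

If the formula is satisfiable, then $\mathsf p(\xi^*)=0$ for some $\xi^*\in\{1,2\}^N$. Suppose it is $\gamma$-unsatisfiable and has $\mathsf M$ clauses. Round any $\xi$ at the threshold $3/2$. Every violated clause has $\mathsf p_S(\xi)\geq1/64$, so $\mathsf p(\xi)\geq\gamma\mathsf M/64$. The terms of $\bar{\mathsf p}$ that come from a clause $S$ sum to at most $C(1+\max_{i\in S}\xi_i^8)\le C(1+\mathsf p_S(\xi))$. Hence $\bar{\mathsf p}\le C(\mathsf M+\mathsf p)$, and there is a constant $\gamma_1>0$ with
\begin{align}\label{eq:ratio}
\mathsf p(\xi)/\bar{\mathsf p}(\xi)\geq\gamma_1\qquad\text{for all }\xi\in(0,\infty)^N .
\end{align}

\paragraph{Step 2: a curve through the monomials.}
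Let $d_z=1$. Split $\R$ into consecutive intervals $I_1,I'_1,I_2,\dots,I'_{J-1},I_J$ with rational endpoints, such that
\[
\mathsf C\,\nu_z(I_j)\in[(1-\delta)c_j,(1+\delta)c_j],\qquad \mathsf C\,\nu_z(I'_j)\in[\delta/4,\delta/2].
\]
Let $(\chi(z),\alpha(z))$ equal $(\chi^{(j)},\alpha^{(j)})$ on $I_j$. On $I'_j$, let it move along the segment to $(\chi^{(j+1)},\alpha^{(j+1)})$, following a rescaled copy of $\varsigma$. Each $I'_j$ has length at least $c\delta/N$, so the first two derivatives are polynomial in $N$. For $|h|\le\delta^2$ and $\xi\in(0,\infty)^N$, define the probability measure
\[
Q_{h,\xi}\propto e^{h\chi(z)}\,\xi^{\alpha(z)}\,\nu_z .
\]
On $I'_j$ we have $\xi^{\alpha(z)}\le\xi^{\alpha^{(j)}}+\xi^{\alpha^{(j+1)}}$. Since $c_j\geq1$, the intervals $I'_j$ contribute at most $\delta\bar{\mathsf p}(\xi)/\mathsf C$ in total to $\nu_z\xi^\alpha$. Each $I_j$ contributes $c_j\xi^{\alpha^{(j)}}/\mathsf C$ up to a factor $1\pm\delta$, and $e^{h\chi}=1+O(\delta^2)$. Therefore, uniformly in $h$ and $\xi$,
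\begin{align}\label{eq:chi}
\big|Q_{h,\xi}\chi+\mathsf p(\xi)/\bar{\mathsf p}(\xi)\big|\le C\delta .
\end{align}
Here and in the next three steps, $C$ does not depend on $\delta$, $c_*$ or $C_*$.

\paragraph{Step 3: the instance.}
Let $q\in[N,2N)$ be a power of two, let $\mathsf H$ be a $q\times q$ Hadamard matrix, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. The stage I sample consists of the $2q$ points $\ba=\bw=\pm\be_j$, where $\be_1,\dots,\be_q$ is the standard basis of $\R^q$. In the shared design, stage II uses the same instruments. In the split design, it uses the single instrument $\bw'=0$. All outcomes equal one.

The functions $\psi_i(\pm\be_j)=\pm\varepsilon_i\mathsf H_{ij}$, $i\le N$, are orthonormal in $H_1$ and orthogonal to the constant function $\mathbf 1$. The treatment neuron is $\Psi_\ba(x)=\tanh(\ba^\top x)$ with $x\in\R^q$. It is odd in $\ba$, so $\mu\Phi\perp\mathbf 1$ for every $\mu$. The instrument neuron is defined by
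\begin{align*}
\Psi_1(z)=\iota\,t\chi(z)\mathbf 1+\frac1{16}\sum_{i=1}^N\alpha_i(z)\psi_i,\qquad
\Psi_2(z)=\begin{cases}\Psi_1(z)&\text{(shared)},\\ t\chi(z)&\text{(split)}.\end{cases}
\end{align*}
Its values are bounded by $t+\frac12\le1$. In both designs,
\begin{align}\label{eq:U2}
U_2(Q)=\tfrac12-t\,Q\chi+\tfrac12\|Q\Psi_2\|^2 .
\end{align}
Let $u\perp\mathbf 1$. By Eq.~\eqref{eq:inner} with $\tau=0$, the stage I solution is $P=Q_{h,\xi}$, where
\begin{align}\label{eq:self}
h=-\iota\beta_1t^2\,Q_{h,\xi}\chi,\qquad \ip u{\psi_i}=\tfrac1{16}Q_{h,\xi}\alpha_i+16\,\sigma_1\log\xi_i\quad(i\le N).
\end{align}
Conversely, any solution of Eq.~\eqref{eq:self} gives $P$. By Eq.~\eqref{eq:t}, we have $|h|\le\delta^2$.

\paragraph{Step 4: the unsatisfiable case.}
Let $u=\mu\Phi$ for an arbitrary $\mu$. By Eqs.~\eqref{eq:ratio} and~\eqref{eq:chi}, $P\chi\le-\gamma_1+C\delta$. For finite $\lambda$, Eqs.~\eqref{eq:growth}, \eqref{eq:U2} and~\eqref{eq:t} give
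\begin{align*}
L_\lambda(u)\geq\tfrac12-t\,P\chi+\min_{s\geq0}\Big(-ts+\frac{\lambda\sigma_1}2s^2\Big)=\tfrac12-t\,P\chi-\frac{t^2}{2\lambda\sigma_1}\geq\tfrac12+t(\gamma_1-C\delta).
\end{align*}
For $\lambda=\infty$, the same bound follows from Eq.~\eqref{eq:U2} alone. For small $\delta$ we conclude that $\OPT\geq\frac12+\frac34\gamma_1t$.

\paragraph{Step 5: the satisfiable case.}
Take $\xi=\xi^*$. By the intermediate value theorem, the first equation in Eq.~\eqref{eq:self} has a solution $h\in[-\delta^2,\delta^2]$. Define $u=\sum_iu_i\psi_i$ by the second equation, so that $P(u)=Q_{h,\xi^*}$. The coefficients $u_i$ do not depend on the signs $\varepsilon_i$.

The density of $P$ with respect to $\nu_z$ is at most $C$, and $\alpha_i$ vanishes outside a set of $\nu_z$-measure $C/N$. Hence $P\alpha_i\le C/N$, and Eq.~\eqref{eq:Nrange} gives $|u_i|\le C\sigma_1$. By Eq.~\eqref{eq:chi}, $|P\chi|\le C\delta$. Since $\|P\Psi_2\|^2\le t^2+C/N$, Eq.~\eqref{eq:U2} yields
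\begin{align}\label{eq:yesloss}
L_\lambda(u)\le U_2(P)\le\tfrac12+C\delta t+C/N .
\end{align}

It remains to realize $u$ by a network. By Hoeffding's inequality, a union bound and Eq.~\eqref{eq:Nrange}, with probability at least $0.99$,
\[
\max_j|u(\be_j)|\le C\sigma_1\sqrt{N\log N}\le CN^{-1/6}\sqrt{\log N},
\]
which tends to zero. For a standard Gaussian $Z$, the function $s\mapsto\E\tanh(s+Z)$ is odd and smooth, with positive derivative at zero. For large $N$ there are therefore numbers $s_j$ with $\E\tanh(s_j+Z)=u(\be_j)$ and $|s_j|\le C|u(\be_j)|$. The measure $\mu=\calN(s,\Id)$ satisfies $\mu\Phi=u$ and
\begin{align*}
\sigma_2\kl(\mu,\nu_x)=\frac{\sigma_2}2\sum_js_j^2\le C\sigma_2\,q\|u\|^2\le C\sigma_2N^2\sigma_1^2\le Cc_*^2\,\Gamma\sigma_1=\frac{Cc_*^2}\delta\,t .
\end{align*}
Moreover, $1/N\le2t/(\delta c_*C_*)$ by Eq.~\eqref{eq:Nrange}. Combining these bounds with Eq.~\eqref{eq:yesloss},
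\[
\OPT\le\frac12+Ct\Big(\delta+\frac{c_*^2}\delta+\frac1{\delta c_*C_*}\Big)\le\frac12+\frac14\gamma_1t ,
\]
once $\delta$, $c_*$ and $C_*$ are chosen in this order. We take $\ell$ to be a sufficiently close rational approximation of $\frac12+\frac12\gamma_1t$.

\subsubsection{The stage I term}
For a formula on $N$ variables and $x\in\R^N$, let
\[
F(x)=\prod_{S}\Big(1-\prod_{i\in S}\big(1-\varsigma(\pm x_i)\big)\Big)\in[0,1],
\]
where the sign is that of the literal. If $F(x)>0$, the signs of $x$ satisfy the formula. So $F\equiv0$ in the unsatisfiable case. In the satisfiable case, $\{F=1\}$ has Gaussian measure at least $\Pr(Z\geq1)^N\geq e^{-2N}$.

Suppose $N\le\beta_1/8$. Take $m=n=1$, $y=1$, $\Phi\equiv1$ and $\Psi_1=\Psi_2=F$. In the unsatisfiable case, $\OPT=\frac12$. In the satisfiable case, let $Q=\nu_z(\cdot\mid F=1)$. Then
\[
\OPT\le U_2(P)\le\scrF_1(1,P)\le\scrF_1(1,Q)\le2N\sigma_1\le\tfrac14 .
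\]

\subsubsection{The stage II term}
Take $m=n=1$, $y=1$, $\Psi_2(z)=\tanh z$ and $\Psi_1=\Psi_2/B$. This is allowed in the shared design, where $B=1$. By Eq.~\eqref{eq:L}, $L_\lambda(s/B)=\bar L(s)$, where $\bar L$ is the loss for $\Psi_1=\Psi_2=\tanh$ with multiplier $\bar\lambda=\lambda/B^2\geq1$ and inverse noise level $\bar\beta=\beta_1/B^2\geq1$.

We claim that $\bar L(0)-\bar L(\frac12)\geq c_2$ for a universal constant $c_2>0$. By Proposition~\ref{prop:opt}, it is enough to treat finite $\bar\lambda$. Let $\Lambda(\theta)=\log\E e^{\theta\tanh Z}$. Its derivative is an odd increasing bijection from $\R$ onto $(-1,1)$. For $s\in[0,\frac12]$, the means of $\tanh$ under the two inner solutions are $g=\Lambda'(\theta)$ and $\tilde g=\Lambda'(\tilde\theta)$, where
\[
\theta=\bar\beta(s-g),\qquad \tilde\theta=\bar\beta\big(s-\tilde g+(1-\tilde g)/\bar\lambda\big).
\]
Each mean has the sign of its parameter. Hence $0\le g\le s$ and $0\le\tilde g\le(\bar\lambda s+1)/(\bar\lambda+1)\le\frac34$. So $\theta$ and $\tilde\theta$ lie in a fixed compact interval, and $g-\tilde g=a(\theta-\tilde\theta)$ for some $a\geq c$. The derivative $v=\bar L'(s)=\bar\lambda(g-\tilde g)$ thus satisfies $v=a\bar\beta(\tilde g-1-v)$. This gives
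\[
v=-\frac{a\bar\beta}{1+a\bar\beta}(1-\tilde g)\le-\frac{c}{4(1+c)},
\]
which proves the claim.

Let $N'=\lfloor c_2B\beta_2/8\rfloor$ and suppose $N\le N'$. Add $N'$ new variables to the formula, each in its own unit clause. Define $F$ as above and set $\Phi=F/2$. In the unsatisfiable case, $\OPT=\bar L(0)$. In the satisfiable case, $\nu_x(F=1)\geq e^{-4N'}$. Also $\nu_xF\le2^{-N'}\le1/B$, because $N'$ is large and $B=O(N')$. So for some $w\in[0,1/B]$, the mixture $\mu=(1-w)\nu_x+w\,\nu_x(\cdot\mid F=1)$ has $\mu\Phi=1/(2B)$. By convexity, $\sigma_2\kl(\mu,\nu_x)\le4N'\sigma_2/B\le c_2/2$. Hence $\OPT\le\bar L(0)-c_2/2$.

Finally, $\bar L(0)$ can be computed to any constant accuracy in polynomial time, by truncating $\bar\lambda$ with Proposition~\ref{prop:opt} and applying one-dimensional quadrature in Eq.~\eqref{eq:dual}. This provides $\ell$ and completes the proof of Theorem~\ref{thm:reduction}. \qed

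\subsection{Proofs in Section~\ref{sec:upper}}
\subsubsection{Proofs of Lemma~\ref{lem:guess} and Proposition~\ref{prop:halve}}\label{sec:proof_global}
\begin{proof}[Proof of Lemma~\ref{lem:guess}]
The case $Kr\geq D$ is immediate. Otherwise $k\le2D^2/(Kr)^2$. Put $s^2=r^2/D$. Let $\mathbb P$ be the joint law of $\alpha'$ and the $k$ samples. Let $\mathbb Q$ be the law under which $\alpha'\sim\calN(\alpha,s^2\Id)$ and the samples are drawn from $\pi_\alpha$, independently of $\alpha'$. The chain rule gives
\[
\kl(\mathbb Q,\mathbb P)\le D/2+k\,\E_{\mathbb Q}\kl(\pi_\alpha,\pi_{\alpha'}).
\]
Write $d(z)=g_z(\alpha')-g_z(\alpha)$. By Jensen's inequality and the inequality of arithmetic and geometric means,
\[
\kl(\pi_\alpha,\pi_{\alpha'})=\log\pi_\alpha e^d-\pi_\alpha d\le\log\big(\pi_\alpha e^d\cdot\pi_\alpha e^{-d}\big)\le2\log\pi_\alpha\cosh d .
\]
Under $\mathbb Q$, for each $z$ we have $|d(z)|\le|Z_1|+|Z_2|$, where $Z_1,Z_2$ are centered Gaussians of variance at most $K^2s^2$. By convexity, $\E\cosh d(z)\le\frac12\E[\cosh2Z_1+\cosh2Z_2]\le e^{2K^2s^2}$. Hence $\E_{\mathbb Q}\kl(\pi_\alpha,\pi_{\alpha'})\le4K^2s^2$ and $\kl(\mathbb Q,\mathbb P)\le8.5D$.

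Let $\mathcal S$ be the event in the statement. Since $\E_{\mathbb Q}\|\hat X-\pi_\alpha X\|^2\le1/k\le(Kr/D)^2$, Markov's inequality gives $\mathbb Q(\mathcal S)\geq\frac34$. By data processing, $\kl(\mathbb Q,\mathbb P)\geq\mathbb Q(\mathcal S)\log(1/\mathbb P(\mathcal S))-\log2$. Thus $\log(1/\mathbb P(\mathcal S))\le\frac43(8.5D+\log2)\le13D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
Let $D=1000\D$. We guess the components of $\calT(\omega^*)=\omega^*$, using fresh randomness for each guess.

The families $\mu_{\vartheta(\omega)}$, $Q_{\theta(\omega)}$ and $Q_{\tilde\theta(\omega)}$ are regular in $\omega$, with constants $\D$, $\beta_1$ and $3\beta_1$. Three applications of Lemma~\ref{lem:guess} give $\mu^*\Phi$, $P\Psi_1$ and $\tilde P\Psi_2$ with total error at most $r/100$, with probability at least $e^{-39D}$. This handles $\omega_1^*$ and $\omega_2^*$.

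For $\omega_3^*$, introduce a scalar parameter $a$ and put
\[
\phi_z(\omega,a)=\ip{b(\omega)}{\Psi(z)}-\beta_1\Gamma a,\qquad a^*=\frac{\lambda}{\beta_1\Gamma}\big(\Lambda_z(\theta(\omega^*))-\Lambda_z(\tilde\theta(\omega^*))\big).
\]
The function $\Lambda_z$ is $\sqrt2$-Lipschitz, and $\|b(\omega^*)\|\le2\beta_1\sqrt{B^2+1}$ by Proposition~\ref{prop:sens}. Hence $|a^*|\le4$. By construction, $\phi_z^*:=\phi_z(\omega^*,a^*)=\lambda\log(P(z)/\tilde P(z))$. With the $1$-Lipschitz function $f(\phi)=\mathrm{sign}(\phi)\,\lambda(1-e^{-|\phi|/\lambda})$, it follows that
\[
\fm(z)=f(\phi^*_z)\max\{P(z),\tilde P(z)\},\qquad \max\{P(z),\tilde P(z)\}=P(z)\,e^{(-\phi_z^*)_+/\lambda}.
\]
On pairs $(z,\varepsilon)$ with $\varepsilon\in\{\pm1\}$, consider the positive measure
\[
M(z,\varepsilon)=\big(\Gamma+(\varepsilon f(\phi^*_z))_+\big)\max\{P(z),\tilde P(z)\}.
\]
It satisfies $\sum_\varepsilon\varepsilon M(z,\varepsilon)=\fm(z)$, and its mass is $\|M\|_1\le4\Gamma+\|\fm\|_1\le6\Gamma$. After normalization, it is the member $\pi^*$ at $(\omega^*,a^*)$ of the family with log-weights
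\[
g_{z,\varepsilon}(\omega,a)=\log\nu_z(z)+\ip{\theta(\omega)}{\Psi(z)}+\frac{(-\phi_z(\omega,a))_+}\lambda+\log\Big(\Gamma+\big(\varepsilon f(\phi_z(\omega,a))\big)_+\Big).
\]
The sum of the last two terms is Lipschitz in $\phi_z$ with constant $1/\lambda+1/\Gamma\le2/\Gamma$. The linear functional $\phi_z$ has norm at most $\sqrt3\beta_1\Gamma$. So this family is $4\beta_1$-regular. With $X(z,\varepsilon)=\varepsilon\Psi_1(z)$, we have
\[
\omega_3^*=\rho^*\,\pi^*X,\qquad \rho^*:=\|M\|_1/\kappa\le6\D/\beta_1 .
\]
Draw $\hat a$ uniformly from $[-4,4]$ and $\hat\rho$ uniformly from $[0,6\D]$. With probability at least $\min\{1,r\}^2/(480\D)$, we have $|\hat a-a^*|\le r$ and $|\hat\rho-\rho^*|\le r/10$. Now apply Lemma~\ref{lem:guess} at $(\hat\omega,\hat a)$ with radius $2r$. With probability at least $e^{-13D}$, it returns $\hat X$ in the unit ball with $\|\hat X-\pi^*X\|\le16\beta_1r/D$. In that case,
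\[
\|\hat\rho\hat X-\omega_3^*\|\le r/10+96\D r/D\le r/5 .
\]
The total error is less than $r/2$, and multiplying the probabilities proves the claim.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:local}}\label{sec:proof_local}
\paragraph{Step 1: holomorphic extensions.}
If $\theta$ is complex with $\|\mathrm{Im}\,\theta\|\le\frac12$, then $|\mathrm{Im}\ip\theta\Psi|<\pi/3$, and so $\mathrm{Re}\,\nu_ze^{\ip\theta\Psi}\geq\frac12\nu_z|e^{\ip\theta\Psi}|$. On this convex tube, $\Lambda_z$ is therefore holomorphic, its first two derivatives are bounded by $C$, and $|\Lambda_z(\theta)|\le C(1+\|\theta\|)$. The same holds for $\Lambda_x$.

It follows that $\calT$ is holomorphic on the complex ball of radius $1/(4\D)$ around $\omega^*$. By the mean value inequality, its third component has norm at most $C\|b(\omega)\|/\kappa\le C\D\|\omega\|$. Thus $\|\calT\|\le C\D^2$ on this ball, \emph{uniformly in $\lambda$}.

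Next let $u^*=\mu^*\Phi$ and $\tau\in\{0,1/\lambda\}$, and let $p^*$ maximize $\calE_\tau(u^*,\cdot)$. The map $(\alpha,\eta)\mapsto\nabla_p\calE_\tau(u^*+\alpha,p^*+\eta)$ is holomorphic and bounded by $C$ on the ball of radius $1/(2\beta_1)$. It vanishes at the origin, where its derivative in $\eta$ is symmetric and at most $-\Id$. By Lemma~\ref{lem:ift}, the maximizer extends holomorphically to a ball of radius $\D^{-C}$ around $u^*$. So does $V_\tau$, and it is bounded by $C$ there. Consequently,
\begin{align}\label{eq:G}
G(\vartheta):=\scrL_\lambda(\mu_\vartheta)=\lambda(V_{1/\lambda}-V_0)(\nabla\Lambda_x(\vartheta))+\sigma_2\big(\ip\vartheta{\nabla\Lambda_x(\vartheta)}-\Lambda_x(\vartheta)\big)
\end{align}
extends holomorphically to a ball of radius $\D^{-C}$ around $\vartheta^*$. Since $\|\vartheta^*\|\le2B\beta_2$, it is bounded there by $C\lambda$.

By Cauchy's estimates, we can now fix $K=\D^{C_1}\geq168\D$, with $C_1$ universal, such that the following hold. The map $\omega\mapsto\omega-\calT(\omega)$ and its first two derivatives are bounded by $K$ on the complex ball of radius $2/K$ around $\omega^*$. The function $G$ is holomorphic and bounded by $C\lambda$ on the ball of radius $1/K$ around $\vartheta^*$. Set $r_0=K^{-17}=:\D^{-C_0}$.

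\paragraph{Step 2: reduction to $O(\D)$ variables.}
By Proposition~\ref{prop:trace}, at most $168\D$ singular values of $\calT'(\omega^*)$ exceed $\frac18$. Also $\|\calT'(\hat\omega)-\calT'(\omega^*)\|\le Kr_0\le\frac18$. Let $S$ be the span of the right singular vectors of $\calT'(\hat\omega)$ with singular values above $\frac14$. Then $k:=\dim S\le168\D$, and $\calT'(\hat\omega)$ has norm at most $\frac14$ on $S^\perp$. Let $\Pi$ be the orthogonal projection onto $S^\perp$, and define
\[
F(\alpha,\eta)=\Pi\big(\hat\omega+\alpha+\eta-\calT(\hat\omega+\alpha+\eta)\big),\qquad\alpha\in S,\ \eta\in S^\perp .
\]
We have $\|(\partial_\eta F(0))^{-1}\|\le2$ and $\|F(0)\|\le Kr_0\le K^{-15}$. Lemma~\ref{lem:ift} provides a holomorphic function $\eta(\alpha)$ on $\|\alpha\|<K^{-15}$, which can be computed by a contraction. Write $\omega^*-\hat\omega=\alpha^*+\eta^*$. Both parts have norm at most $r_0$, and $F(\alpha^*,\eta^*)=0$. By uniqueness, $\eta^*=\eta(\alpha^*)$.

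\paragraph{Step 3: minimization.}
Identify $S$ with $\R^k$ through an orthonormal basis, and let
\[
\varphi(\alpha)=G\big(\vartheta(\hat\omega+\alpha+\eta(\alpha))\big).
\]
On the polydisc of radius $2r_0$, we have $\|\alpha\|\le2r_0\sqrt k<K^{-15}$, and the argument of $G$ is within $3\D K^{-9}<1/K$ of $\vartheta^*$. So $\varphi$ is holomorphic and bounded by $C\lambda$ there, and the argument of $G$ has norm at most $3B\beta_2$. On the real cube $[-r_0,r_0]^k$, we have $\varphi\geq\OPT$, with equality at $\alpha^*$.

A value of $\varphi$ at a real point is computed by the contraction for $\eta$, followed by gradient ascent in Eq.~\eqref{eq:dual}. This takes time polynomial in $\mathsf s$, $N_0$, $\D$, $\log\lambda$ and the number of digits required. Lemma~\ref{lem:analytic} now gives an $\epsilon$-minimizer of $\varphi$ within the stated time. If $k=0$, there is nothing to minimize. \qed

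\subsubsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof_upper}
The loss $L_\lambda$ is nondecreasing in $\lambda$. By Proposition~\ref{prop:opt}, line 1 therefore changes the objective by at most $\epsilon/8$. It does not change $\Gamma$, $B$ or $\D$. By Lemma~\ref{lem:discrete}, with probability at least $0.99$, line 2 changes $G$ by at most $\epsilon/8$ on the ball $\|\vartheta\|\le3B\beta_2$. By Propositions~\ref{prop:opt} and~\ref{prop:sens}, this ball contains a global minimizer both before and after line 2. It thus suffices to solve the discretized problem to accuracy $\epsilon/2$ within the ball.

Fix $\omega^*$ for the discretized problem. Each trial starts within $4\D$ of $\omega^*$ and makes $O(\log\D)$ calls to \textsc{Halve}, all with $r>\D^{-C_0}$. By Proposition~\ref{prop:halve}, all these calls succeed with probability at least $\D^{-O(\D)}$. Hence, with probability at least $0.99$, some trial succeeds. By Proposition~\ref{prop:local}, it yields an $\epsilon/4$-optimal vector. Evaluating the retained vectors to accuracy $\epsilon/8$, through Eqs.~\eqref{eq:dual} and~\eqref{eq:G}, then gives the required output. Since $\lambda\le16\beta_1/\epsilon$, the total time is $\D^{O(\D)}(\mathsf s/\epsilon)^{O(1)}$.

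We have described the algorithm in exact arithmetic, but no step relies on exactness. The random guesses tolerate exponentially small sampling errors. The subspace $S$ only needs to give the bound $\frac12$ in place of $\frac14$. The two iterations converge geometrically, and Lemma~\ref{lem:analytic} uses only approximate values. So $\poly(\mathsf s,\D,\log(1/\epsilon))$ bits of precision suffice, and the time bound holds for bit operations. \qed

\section{Auxiliary Results}\label{sec:aux}
\begin{lem}[Discretizing the reference measures]\label{lem:discrete}
Suppose Assumption~\ref{ass:bounded} holds and $\lambda<\infty$. Let $\hat G$ be the function in Eq.~\eqref{eq:G} after $\nu_x,\nu_z$ are replaced by empirical measures of $N_0$ independent samples. For some $N_0=e^{O(\D)}\poly(m+n,\lambda/\epsilon)$, with probability at least $0.99$, we have $|G-\hat G|\le\epsilon/8$ on the ball $\|\vartheta\|\le3B\beta_2$.
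\end{lem}
\begin{proof}
Let $\delta=\epsilon/(64\lambda)$. On the ball of radius $3\D$, the functions $\theta\mapsto e^{\ip\theta\Psi}$ and $\theta\mapsto e^{\ip\theta\Psi}\Psi$ are bounded and Lipschitz with constants $e^{O(\D)}$, and the first is at least $e^{-O(\D)}$. The same holds for $\Phi$. Apply Hoeffding's inequality to each coordinate on a net of mesh $\delta e^{-C\D}$, which has at most $(e^{O(\D)}/\delta)^{m+n}$ points. With the stated $N_0$ and probability, $\Lambda_x,\Lambda_z$ and their gradients change by at most $\delta$ on the whole ball.

For $\|u\|\le1$, the maximum in Eq.~\eqref{eq:dual} may be restricted to $\|p\|\le3$, for either reference measure. So $V_\tau(u)$ changes by at most $\delta$, and $L_\lambda(u)$ by at most $2\lambda\delta$. Since $L_\lambda$ is $2B$-Lipschitz,
\[
|G-\hat G|\le2\lambda\delta+2B\delta+(3B+1)\delta\le8\lambda\delta=\epsilon/8 .\qedhere
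\]
\end{proof}

\begin{lem}[Quantitative implicit function theorem]\label{lem:ift}
Let $K\geq2$. Let $F(\alpha,\eta)$ be holomorphic on the complex ball of radius $1/K$ around the origin, with values in the space of $\eta$, and real at real points. Put $J=\partial_\eta F(0)$, and suppose that $\|F\|\le K$, $\|J^{-1}\|\le2$ and $\|F(0)\|\le K^{-15}$. Then, for $\|\alpha\|<K^{-15}$, the map $\eta\mapsto\eta-J^{-1}F(\alpha,\eta)$ is a $\frac12$-contraction of the ball $\|\eta\|\le K^{-9}$. Its fixed point $\eta(\alpha)$ is the only zero of $F(\alpha,\cdot)$ in this ball, is holomorphic in $\alpha$, and is real for real $\alpha$.
\end{lem}
\begin{proof}
Cauchy's estimates give $\|F'\|\le2K^2$ and $\|F''\|\le8K^3$ on the ball of radius $1/(4K)$. The map therefore has Lipschitz constant at most $2\cdot8K^3\cdot2K^{-9}\le\frac12$. It moves the origin by at most $2(K^{-15}+2K^{-13})\le\frac12K^{-9}$. So it is a contraction of the ball. Its iterates from the origin are holomorphic in $\alpha$, are real for real $\alpha$, and converge uniformly.
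\end{proof}

\begin{lem}[Minimizing an analytic function of few variables]\label{lem:analytic}
Let $\varphi$ be holomorphic near the polydisc of radius $2$ in $\mathbb C^k$, bounded there by $\mathcal M\geq2\epsilon$, and real at real points. An $\epsilon$-minimizer of $\varphi$ on $[-1,1]^k$ can be found with $(2k)^{O(k)}\mathcal M/\epsilon$ operations and evaluations of $\varphi/\mathcal M$, each to $\poly(k,\log(\mathcal M/\epsilon))$ digits.
\end{lem}
\begin{proof}
Normalize so that $\mathcal M=1$. By Cauchy's estimate, the homogeneous part of degree $j$ of $\varphi$ is bounded by $2^{-j}$ on the cube. So the Taylor polynomial of degree less than $q$ has error at most $2^{1-q}$ there. Tensor interpolation at $q$ Chebyshev nodes per coordinate reproduces this polynomial, and has Lebesgue constant at most $(1+\frac2\pi\log q)^k\le q^k$. The interpolant of $\varphi$ thus has error at most $(1+q^k)2^{1-q}$. This is at most $\epsilon/8$ for some $q=O(k\log(2k)+l)$, where $l=\log(1/\epsilon)$. Using values accurate to $\epsilon q^{-k}/16$ and rounding the coefficients, we obtain a rational polynomial within $\epsilon/4$ of $\varphi$. It has degree at most $kq$ and coefficients of $\poly(k,q)$ bits.

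By \citet[Theorem 1.1]{renegar1992}, the solvability of $s$ polynomial inequalities of degree at most $d\geq2$ in $k$ real variables, with integer coefficients of $b$ bits, can be decided in $b^{O(1)}(sd)^{O(k)}$ bit operations. Bisection on the value of the polynomial, and then on each coordinate, finds an $\epsilon/2$-minimizer of the polynomial on the cube with $\poly(k,q)$ such calls. The total cost is $(kq)^{O(k)}$. This is at most $(2k)^{O(k)}e^l$, because $l^j\le j!\,e^l$ for every $j$.
\end{proof}

\end{document}
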